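# Global Convergence of Online EM for Mixed Linear Regression without Rotation Invariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The online expectation-maximization (EM) algorithm of Liu, Liu and Guo for symmetric mixed linear regression (MLR) has been analyzed for regressors with a rotation-invariant limiting density. Its update still makes sense when the parameter vector in $\mathbb R^d$ is replaced by a $d\times r$ matrix. This paper asks how many columns $r$ are needed to dispense with rotation invariance. For general densities the answer is exactly $d$. With $d$ columns and a generic, arbitrarily small reweighting of the samples, the algorithm recovers the true parameter from every nonsingular initial value. This holds for all ergodic regressors with a density and finite fourth moments, and for arbitrary nonanticipating labels. With fewer columns, the algorithm can be trapped even by regressors uniform on a box. For centered log-concave densities, however, a universal number of columns suffices in every dimension and at every signal-to-noise ratio. We also show that the original algorithm can be trapped by a first-order mixture autoregression, and we treat data clustering and the balanced asymmetric model.

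**Index Terms.** Mixed linear regression, online identification, global convergence, overparameterization, log-concave regressors.

## I. Introduction

In mixed linear regression (MLR), each observation is produced by one of several linear sub-models, and its label is not recorded [2]. Identification is NP-hard without assumptions on the data [3]. Moment methods [4], convex programs [5] and algebraic recursions [6] avoid the nonconvex likelihood by solving a different estimation problem in a lifted space. The EM algorithm [7] works with the likelihood itself and needs only least squares (LS) updates, but its global behavior is harder to determine.

Most of the theory concerns two sub-models with opposite parameters and independent and identically distributed (i.i.d.) Gaussian regressors. Local convergence was proved in [8], global convergence in [9], and minimax rates in [10]. Liu, Liu and Guo [1] introduced an online EM algorithm and gave a global convergence theorem for ergodic regressors whose limiting density is rotation invariant, possibly after whitening. They later treated much more general data [11] by estimating the direction of the parameter with LS and only its length with EM. That method requires a fixed unbalanced label probability.

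To our knowledge, then, the global results in which EM itself finds the direction of the parameter all rely on rotational symmetry. This excludes basic regressors of system identification, such as delayed uniform inputs or the past outputs of the model.

The update in [1] multiplies the estimate $\beta_k$ by a matrix that depends on $\beta_k$ only through $|\beta_k^\top\phi_k|$. It can therefore be applied to a $d\times r$ matrix $U_k$, with $\|U_k^\top\phi_k\|$ in place of this absolute value. We ask whether extra columns can replace rotation invariance, and how many are needed. The contributions are as follows.

- With $r=d$ and generic sample weights, the algorithm converges for every regressor density with finite fourth moments, from every nonsingular initial value. No mixing rate, injected noise or label distribution is required, and feedback is allowed.
- A universal number of columns suffices for all centered log-concave densities. This follows from a bound for general densities that does not depend on the noise level and is sharp up to a constant factor.
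- No $r<d$ suffices for all densities. The original algorithm already fails on an autoregression whose output is uncorrelated with Gaussian marginals.

Several ingredients come from earlier work.

- The concavity of $\log\cosh\sqrt s$ underlies the variational bound of Jaakkola and Jordan [12].
- Adding columns is the idea of Burer and Monteiro [13]. Square factorizations of convex losses have no spurious local minima, and randomly initialized gradient flow avoids their saddles [14, Theorem 5.10]. Our use of a nonsingular initial value parallels an argument of Chizat and Bach [15].
- The closest result on few columns is McRae's [16]. It shows that constant overparameterization suffices for the amplitude loss in phase retrieval with a class of sub-Gaussian measurements. We borrow its device of summing the Hessian over rank-one directions. Here we treat the exact MLR likelihood at all noise levels, allow all centered log-concave laws, and prove convergence of the recursion.
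- We use standard arguments from the ordinary differential equation (ODE) method [17], [18] and from stable manifold theory (cf. [19]). The versions needed are proved below.

Section II formulates the problem, and Section III gives the algorithms. Section IV states the main results, which are proved in Section V. Section VI concludes the paper.

## II. Problem Formulation

### A. Basic Notations

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a linear map. The state space $\mathbb R^{d\times r}$ carries the trace inner product and its norm. The coordinate vectors are $e_i$, and $\Phi$ is the standard Gaussian distribution function. A density is log-concave if its logarithm is concave, and centered if its mean is zero. "Almost surely" is abbreviated a.s.

### B. Problem Statement

The symmetric MLR model is
$$y_{k+1}=z_k\beta^{*\top}\phi_k+w_{k+1},\qquad k\ge0,\tag{1}$$
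where $\phi_k\in\mathbb R^d$ is the regressor, $z_k\in\{-1,1\}$ is the hidden label, and $w_{k+1}$ is noise with known variance $\sigma^2>0$. Identifying $\beta^*$ up to sign amounts to identifying $B^*=\beta^*\beta^{*\top}$.

The asymmetric model, whose sub-models have parameters $\theta^*\pm\beta^*$, is
$$y_{k+1}=\theta^{*\top}\phi_k+z_k\beta^{*\top}\phi_k+w_{k+1}.\tag{2}$$

## III. Online EM Algorithms

### A. Algorithm for the Symmetric Problem

We fit the enlarged model $y=z\|U^\top\phi\|+w$, with a fair sign $z$ and $U\in\mathbb R^{d\times r}$. The E-step replaces $zy$ by its posterior mean. The M-step freezes the direction of $U^\top\phi$ and solves an LS problem. Its vector-valued output is $H(\|U^\top\phi\|,y)\,U^\top\phi$, where
$$H(\rho,y)=\frac y\rho\tanh\frac{\rho y}{\sigma^2},\qquad H(0,y)=\frac{y^2}{\sigma^2}.$$

We allow the samples to be weighted. Let $\mathcal P$ be the set of homogeneous quartic polynomials $p$ with $|p|<1/3$ on the unit sphere. For $p\in\mathcal P$, put
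$$\omega(x)=1+p(x/\|x\|),\qquad \omega(0)=1.$$

**Algorithm 1 (online EM with $r$ columns).** Choose $p\in\mathcal P$, $U_0\in\mathbb R^{d\times r}$ and $P_0>0$. With $H_k=H(\|U_k^\top\phi_k\|,y_{k+1})$, compute
$$\begin{aligned}
U_{k+1}&=U_k+a_k(H_k-1)P_k\phi_k\phi_k^\top U_k,\\
P_{k+1}&=P_k-a_kP_k\phi_k\phi_k^\top P_k,\\
a_k&=\big(1/\omega(\phi_k)+\phi_k^\top P_k\phi_k\big)^{-1}.
\end{aligned}$$
The output $\beta_k$ is a leading eigenvector of $B_k=U_kU_k^\top$ with squared length $\|B_k\|$. Its sign is chosen so that $\beta_k^\top\beta_{k-1}\ge0$.

For $r=1$ and $p=0$, the recursion is Algorithm 1 of [1].

*Remark 1.* For $r\le d$, an update of $(U_k,P_k)$ takes $O(d^2)$ operations apart from evaluating $\omega$. To avoid evaluating a full quartic, one may use the weight $1+c_im_i(\phi_k/\|\phi_k\|)$. Here $|c_i|<1/3$, and the quartic monomial $m_i$ is drawn uniformly and independently at each step. After appending $i$ to each data point, the proofs apply with $p$ equal to the average of the $c_im_i$.

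### B. Algorithm for the Asymmetric Problem

We use the two-step construction of [1].

**Algorithm 2.** From any $\theta_0$, compute
$$\theta_{k+1}=\theta_k+a_kP_k\phi_k(y_{k+1}-\theta_k^\top\phi_k).$$
Run Algorithm 1 with $y_{k+1}-\theta_k^\top\phi_k$ in place of $y_{k+1}$, and output $\theta_k\pm\beta_k$.

## IV. Main Results

**Assumption 1.** There is a filtration $\{\mathcal F_k\}$ such that $\phi_k,z_k,w_k$ are $\mathcal F_k$-measurable, and $w_{k+1}\sim\mathcal N(0,\sigma^2)$ is independent of $\mathcal F_k$.

**Assumption 2.** There is a probability law $\mu$ with a Lebesgue density and finite fourth moments such that, a.s., the empirical law of $\phi_0,\dots,\phi_{n-1}$ converges weakly to $\mu$ and
$$\frac1n\sum_{k<n}\|\phi_k\|^4\to\int\|x\|^4\,d\mu.$$

Assumption 2 holds for every stationary ergodic sequence whose marginal has a density and finite fourth moments. The labels may depend on the regressors and on the past in any way.

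Let $\phi\sim\mu$, and let $y=\beta^{*\top}\phi+w$ with an independent $w\sim\mathcal N(0,\sigma^2)$. Put $\xi=(\phi,y)$, $G=\mathbb E[\omega(\phi)\phi\phi^\top]$ and
$$\ell(U;\xi)=\omega(\phi)\Big[\frac{\|U^\top\phi\|^2}{2\sigma^2}-\log\cosh\frac{y\|U^\top\phi\|}{\sigma^2}\Big],\qquad F(U)=\mathbb E\,\ell(U;\xi).$$
Up to a constant, $F$ is the expected weighted negative log-likelihood. We call $p$ *admissible* if the set
$$\mathcal S_p=\{UU^\top:U\in\mathbb R^{d\times d},\ \nabla F(U)=0\}$$
is at most countable.

### A. Convergence of Algorithm 1 with $d$ Columns

**Theorem 1.** *Let Assumptions 1–2 hold for model (1).*

1. *Lebesgue-almost every $p\in\mathcal P$ is admissible.*
2. *If $p$ is admissible and $r=d$, then for every nonsingular $U_0$ and every $P_0>0$,*
$$B_k\to B^*\quad\text{and}\quad\lim_{k\to\infty}\beta_k\in\{\beta^*,-\beta^*\}\qquad\text{a.s.}\tag{3}$$
3. *For any $p\in\mathcal P$, with $r=d$ and the same initial values, $B_k$ a.s. does not converge to a matrix other than $B^*$.*

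*Remark 2.* The polynomial $p$ can be drawn once from an arbitrarily small ball, without knowledge of $\mu$ or $\beta^*$. Its only role is to exclude wandering along a continuum of stationary points. Part 1 also says that the unweighted algorithm is covered by part 2 for almost every law proportional to $\omega\,d\mu$.

### B. Convergence of Algorithm 1 with Few Columns

Let $\tilde\phi=(\mathbb E\phi\phi^\top)^{-1/2}\phi$, and define
$$K=\sup_{\|u\|=1}\mathbb E(u^\top\tilde\phi)^4,\qquad \alpha=\inf_M\mathbb E|\tilde\phi^\top M\tilde\phi|.$$
The infimum is over symmetric $M$ with $\|M\|=1$ and at most one negative eigenvalue. Since $\mu$ has a density, $0<\alpha\le1\le K$.

**Theorem 2.** *Let Assumptions 1–2 hold for model (1), and suppose that*
$$r>23K/\alpha^2.\tag{4}$$

1. *For every $\beta^*$, $\sigma>0$ and $p\in\mathcal P$, the Hessian of $F$ has a negative eigenvalue at each stationary point with $UU^\top\ne B^*$.*
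2. *If $p$ is admissible, $P_0>0$, and $U_0$ is drawn from a density independently of the data, then (3) holds.*

*Moreover, there is a universal integer $r_0$ such that (4) holds for every $r\ge r_0$, every $d$ and every centered log-concave $\mu$.*

**Example 1.** Let $\phi_{k+1}=A\phi_k+\nu_{k+1}$, where $A$ is stable and the $\nu_k$ are i.i.d. with a centered log-concave density. The stationary law is centered and log-concave, so $r_0$ columns suffice. The same holds for $\phi_k=(u_k,\dots,u_{k-d+1})^\top$ with an i.i.d. centered uniform, Laplace or exponential input.

### C. Necessity of the Additional Columns

We say that Algorithm 1 *has a trap* if there are a compact set $\mathcal C$, containing no $U$ with $UU^\top=B^*$, and a nonempty open set $\mathcal W\subset\mathcal C$ with the following property. For every $U_0\in\mathcal W$ and $P_0=(n_0G)^{-1}$,
$$\Pr(U_k\in\mathcal C\text{ for all }k)\to1\qquad\text{as }n_0\to\infty.$$

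**Theorem 3.** *Let $d\ge2$. The following statements hold for $p=0$ and all sufficiently small $p$.*

1. *Let Assumption 1 hold, let the $\phi_k$ be i.i.d. uniform on $[1-\varepsilon,1+\varepsilon]\times[-\sqrt3,\sqrt3]^{d-1}$, and let $\beta^*=e_1$. If $\varepsilon>0$ is small enough and $\sigma$ is large enough, then Algorithm 1 has a trap for every $r<d$.*
2. *Consider the stationary autoregression*
$$y_{k+1}=z_kby_k+w_{k+1},\qquad\phi_k=(y_k,\dots,y_{k-d+1})^\top,$$
*with i.i.d. fair labels independent of the Gaussian noise, and $\sigma^2=1-b^2$. If $b<1$ is close enough to $1$, then Algorithm 1 with $r=1$ has a trap around $e_2$, although $\beta^*=be_1$.*

In part 2, $\mathbb E\phi\phi^\top=I$ and every coordinate of $\phi$ is standard Gaussian. The algorithm of [1] nevertheless locks onto the wrong lag, whereas Theorem 1 applies. Part 1 also shows that centering cannot be dropped from Theorem 2.

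*Remark 3.* The order of (4) is sharp. For the box with $\varepsilon=0$, we have $K\le3$ and
$$\mathbb E(\phi^\top M\phi)^2=(\operatorname{tr}M)^2+2\sum_{i\ne j}M_{ij}^2+\frac45\sum_{i\ge2}M_{ii}^2\ge\frac{\|M\|^2}{3d}.$$
The $L^1$ and $L^2$ norms of quadratic polynomials under the uniform law on a convex body are comparable, with a universal constant [20]. By continuity, $K/\alpha^2\le Cd$ for small $\varepsilon$ and a universal $C$. Yet $r=d-1$ fails.

### D. Clustering Performance and Convergence of Algorithm 2

Classify the new observation by $\hat z_k=\operatorname{sgn}(y_{k+1}\beta_k^\top\phi_k)$, breaking ties arbitrarily.

**Theorem 4.** *Assume the conditions of Theorem 1(2) or Theorem 2(2), with $\beta^*\ne0$. Write $\lim\beta_k=\varsigma\beta^*$, where $\varsigma=\pm1$. Then, a.s.,*
$$\frac1n\sum_{k<n}\mathbb I\{\varsigma\hat z_k\ne z_k\}\to\mathbb E\,\Phi\Big(-\frac{|\beta^{*\top}\phi|}\sigma\Big),$$
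$$\frac1n\sum_{k<n}(y_{k+1}-\hat z_k\beta_k^\top\phi_k)^2\to\mathbb E\big(|y|-|\beta^{*\top}\phi|\big)^2.$$
*These are the limits attained by the same rule when $\beta^*$ is known.*

**Theorem 5.** *Let Assumptions 1–2 hold for model (2), and suppose that $\Pr(z_k=1\mid\mathcal F_{k-1},w_k,\phi_k)=1/2$. Choose $p,r,U_0,P_0$ as in Theorem 1(2) or Theorem 2(2). Then the outputs of Algorithm 2 converge a.s. to $\theta^*+\beta^*$ and $\theta^*-\beta^*$, in some order.*

## V. Proofs of the Main Results

Dividing the data by $\sigma$ and multiplying $P_0$ by $\sigma^2$ leaves $U_k$ and $F$ unchanged. We therefore take $\sigma=1$, except in the two examples of Theorem 3.

### A. Proof of Theorem 1

We first state four lemmas, whose proofs are in the Appendix.

The algorithm is even in $y_{k+1}$, so we may regard its data as $\xi_k=(\phi_k,z_ky_{k+1})$. Call a data sequence *typical* if
$$\frac1n\sum_{k<n}g(\xi_k)\to\mathbb Eg(\xi)\tag{5}$$
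for every continuous $g$ with $|g(\xi)|=O(1+\|\xi\|^4)$.

**Lemma 1.** *Under Assumptions 1–2, the data sequence is a.s. typical.*

The second lemma describes the likelihood uniformly in the signal-to-noise ratio.

**Lemma 2.** *Let $y\sim\mathcal N(a,1)$ and $s\ge0$. There is a function $\psi$ such that*
$$1-\mathbb EH(\sqrt s,y)=(s-a^2)\psi(s,a),\qquad\frac1{1+2\max(s,a^2)}\le\psi(s,a)\le1.\tag{6}$$
*Moreover,*
$$1-\mathbb E[y^2\operatorname{sech}^2(y\sqrt s)]\le\min\{1,\ a^2/2+3s\}.\tag{7}$$

The function $x\mapsto\log\cosh(y\|x\|)$ is smooth on $\mathbb R^r$, with gradient $H(\|x\|,y)x$. Its Hessian has the eigenvalue $H(\|x\|,y)$ with multiplicity $r-1$, and the eigenvalue $y^2\operatorname{sech}^2(y\|x\|)$. These lie in $[0,y^2]$. Hence this function is convex, $F$ is $C^2$, and $\nabla F$ is Lipschitz.

For $B=UU^\top$, write
$$s=\phi^\top B\phi,\qquad a=\beta^{*\top}\phi,\qquad q=s-a^2.$$
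By (6),
$$\nabla F(U)=-T(B)U,\qquad T(B)=\mathbb E[\omega(H-1)\phi\phi^\top]=-\mathbb E[\omega\psi q\,\phi\phi^\top].\tag{8}$$
Thus, for any $r$, a matrix $U$ is stationary exactly when $T(B)B=0$, that is, when $B\in\mathcal S_p$. At a stationary point with $B\ne B^*$,
$$\beta^{*\top}T(B)\beta^*=\operatorname{tr}[T(B)(B^*-B)]=\mathbb E[\omega\psi q^2]>0.\tag{9}$$

The matrix inversion formula gives $P_{k+1}^{-1}=P_k^{-1}+\omega(\phi_k)\phi_k\phi_k^\top$ and
$$\begin{aligned}
U_{k+1}&=U_k-P_{k+1}\nabla\ell(U_k;\xi_k)=A_kU_k,\\
A_k&=P_{k+1}\big(P_k^{-1}+\omega(\phi_k)H_k\phi_k\phi_k^\top\big).
\end{aligned}\tag{10}$$
Each $A_k$ is nonsingular because $H_k\ge0$.

Fix a typical data sequence. Let $\Psi_{k,n}(U)$ and $A_{k,n}(U)$ be the values of $U_k$ and $A_{k-1}\cdots A_n$ when $U_n=U$. Let $\Psi_t(U)$ and $A(t,U)$ solve
$$\dot U=-G^{-1}\nabla F(U),\qquad\dot A=G^{-1}T(UU^\top)A,\tag{11}$$
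starting from $(U,I)$.

**Lemma 3.** *As $n\to\infty$, the differences*
$$\Psi_{k,n}-\Psi_t,\qquad D\Psi_{k,n}-D\Psi_t,\qquad A_{k,n}-A(t,\cdot),$$
*with $t=\log(k/n)$, tend to zero uniformly over $n\le k\le2n$ and over bounded sets of $U$.*

For an orthogonal projector $\Pi$, define the cone $\mathcal K(\Pi)=\{v:\|\Pi v\|\ge\|v-\Pi v\|\}$.

**Lemma 4.** *Let $L$ be symmetric with spectrum in $[0,1]\cup[\lambda,\Lambda]$, where $\lambda>1$. Let $\Pi$ be its spectral projector for $[\lambda,\Lambda]$, and put $\eta=(\lambda-1)/(3+3\Lambda)$. Suppose that $v\in\mathcal K(\Pi)$, that $\|v'-Lv\|\le\eta\|v\|$, and that $\Pi'$ is an orthogonal projector with $\|\Pi'-\Pi\|\le\eta$. Then*
$$v'\in\mathcal K(\Pi'),\qquad\|\Pi'v'\|\ge\tfrac{1+\lambda}2\|\Pi v\|.$$

**Step 1: Almost every weight is admissible.**

Fix $1\le j\le d$. The positive semidefinite matrices of rank $j$ other than $B^*$ form a smooth manifold. Cover it by countably many charts $B(\vartheta)=V(\vartheta)V(\vartheta)^\top$, with $V(\vartheta)\in\mathbb R^{d\times j}$ smooth.

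In one chart, put $\Theta(\vartheta,p)=\nabla_\vartheta F(V(\vartheta))$. This map is $C^1$ and affine in $p$, and it vanishes whenever $B(\vartheta)\in\mathcal S_p$.

A nonzero direction $\dot\vartheta$ gives a nonzero tangent matrix $\dot B$. By (8),
$$\dot\vartheta^\top\Theta=\tfrac12\mathbb E[\omega\psi\,p_0(\phi)],\qquad p_0(x)=x^\top(B-B^*)x\cdot x^\top\dot Bx.$$
Here $p_0$ is a nonzero homogeneous quartic. The derivative of this expression with respect to $p$, in the direction $p_0$, is
$$\tfrac12\mathbb E\big[\psi\,p_0(\phi)^2/\|\phi\|^4\big]>0.$$
Therefore $\partial_p\Theta$ is onto, and $\Theta^{-1}(0)$ is a $C^1$ manifold of the same dimension as $\mathcal P$.

Apply Sard's theorem to the projection of this manifold onto $\mathcal P$. Since the dimensions agree, $C^1$ regularity is enough. For almost every $p$, the matrix $\partial_\vartheta\Theta$ is invertible at all zeros of $\Theta(\cdot,p)$, so these zeros are isolated. Taking the union over charts and ranks proves part 1.

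**Step 2: Convergence to one stationary matrix.**

This step holds for every $r$. By (10),
$$P_n^{-1}U_n=P_0^{-1}U_0+\sum_{k<n}\omega(\phi_k)\phi_k(H_kU_k^\top\phi_k)^\top.$$
We have $\|H_kU_k^\top\phi_k\|\le|y_{k+1}|$ and $nP_n\to G^{-1}$. Hence $U_n$ is bounded, by (5).

Put $x_j=U_{2^j}$ and $\Psi=\Psi_{\log2}$. Lemma 3 gives
$$x_{j+1}=\Psi(x_j)+o(1).\tag{12}$$
Also $F(\Psi(x))\le F(x)$, with equality only at stationary points. Consequently, if $F(x_j)$ converges, every limit point of $x_j$ is stationary. In particular, if $B_k$ converges, its limit belongs to $\mathcal S_p$.

Now let $p$ be admissible. Then $F$ has at most countably many critical values. Choose a noncritical value $c>\liminf F(x_j)$ and a closed ball containing all $x_j$. For small $\epsilon$, the part of this ball where $|F-c|\le\epsilon$ has no stationary point. On that part, $\Psi$ lowers $F$ by at least a fixed positive amount.

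By (12), for large $j$, the inequality $F(x_j)<c$ implies $F(x_{j+1})<c$. Thus $\limsup F(x_j)\le c$. Noncritical values are dense, so $F(x_j)$ converges.

All limit points are therefore stationary, and $x_{j+1}-x_j\to0$. The limit set of $x_jx_j^\top$ is then connected and contained in $\mathcal S_p$, so it is a single matrix $\bar B$. Applying Lemma 3 to the intermediate times gives $B_k\to\bar B$.

**Step 3: A nonsingular initial value excludes false limits.**

Let $r=d$, and suppose that $B_k\to\bar B\ne B^*$. Change coordinates linearly so that $G=I$, keeping the sample weights unchanged. By Step 2 and Lemma 3,
$$L_j:=A_{2^{j+1},2^j}(x_j)\to L:=\exp\big((\log2)T(\bar B)\big).$$
The matrix $L$ is positive definite, and by (9) it has an eigenvalue greater than one. By Lemma 4 with $\Pi'=\Pi$, the products $L_j\cdots L_J$ are unbounded in $j$ once $J$ is large.

On the other hand, $x_J$ is nonsingular by (10), and
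$$L_j\cdots L_J=x_{j+1}x_J^{-1}$$
is bounded. This contradiction proves part 3. Together with Step 2, it gives $B_k\to B^*$ in part 2.

It follows that the distance from $\beta_k$ to $\{\pm\beta^*\}$ tends to zero. If $\beta^*\ne0$, the sign convention eventually prevents jumps between these two points. This proves (3). ∎

### B. Proof of Theorem 2

**Step 1: Negative curvature.**

Choose coordinates in which $\mathbb E\phi\phi^\top=I$. We use only the bounds $2/3\le\omega\le4/3$ on the weight.

Let $U$ be stationary, with $M=B-B^*\ne0$. Let $x$ be the component of $\beta^*$ orthogonal to the columns of $U$. Since $T(B)U=0$, (9) gives
$$x^\top T(B)x=\mathbb E[\omega\psi q^2]=:D>0.$$
Set
$$Q=\mathbb E|q|,\qquad m=\|\beta^*\|^2+Q.$$
Then $\mathbb E\max(s,a^2)\le m$. By (6) and the Cauchy–Schwarz inequality,
$$D\ge\frac23\,\frac{Q^2}{1+2m}.\tag{13}$$

Following [16], sum the Hessian over the directions $xe_i^\top$, $1\le i\le r$. The eigenvalues listed after Lemma 2 give
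$$\begin{aligned}
\Sigma&:=\sum_{i=1}^r\nabla^2F(U)[xe_i^\top,xe_i^\top]\\
&=-(r-1)D+\mathbb E\big[\omega(x^\top\phi)^2\big(1-y^2\operatorname{sech}^2(y\sqrt s)\big)\big].
\end{aligned}\tag{14}$$
For every $u$, we have $\mathbb E[(x^\top\phi)^2(u^\top\phi)^2]\le K\|x\|^2\|u\|^2$. Apply this to $\beta^*$ and to the columns of $U$. By (7), the last term of (14) is at most
$$\frac43\|x\|^2\min\Big\{1,\frac72Km\Big\}\le\frac43\Big(\frac72K+2\Big)\frac{\|x\|^2m}{1+2m}.\tag{15}$$

The matrix $M$ has at most one negative eigenvalue, and $Mx=-\|x\|^2\beta^*$. Hence
$$Q/\alpha\ge\|M\|\ge\|x\|\,\|\beta^*\|\ge\|x\|^2.$$
It follows that $\|x\|^2m\le Q^2/\alpha^2+Q^2/\alpha\le2Q^2/\alpha^2$. Combining this with (13)–(15), we obtain
$$\Sigma\le\frac{2Q^2}{3(1+2m)}\Big[\frac{14K+8}{\alpha^2}-(r-1)\Big].$$
The right-hand side is negative under (4). This proves part 1.

**Step 2: Avoidance of the false stationary points.**

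Fix a typical data sequence and coordinates in which $G=I$. By Step 2 of the preceding proof, $B_k$ converges to a point of the countable set $\mathcal S_p$. Fix a possible limit $\bar B\ne B^*$. We show that the initial values leading to it form a null set.

The set $\mathcal O=\{U:UU^\top=\bar B\}$ is a compact orbit of the orthogonal group acting on the right. For $u\in\mathcal O$, let
$$L(u)=D\Psi(u)=\exp\big(-(\log2)\nabla^2F(u)\big).$$
Its spectrum does not depend on $u$, and by part 1 it contains a number greater than one. Let $\lambda$ and $\Lambda$ be the smallest and largest such eigenvalues, and take $\eta$ and $\Pi(u)$ from Lemma 4. The projector $\Pi(u)$ is continuous on $\mathcal O$.

By Lemma 3, there is $\epsilon>0$ such that, for all large $j$,
$$\|D\Psi_{2^{j+1},2^j}(x)-L(u)\|\le\eta\quad\text{if }u\in\mathcal O,\ \|x-u\|\le2\epsilon.\tag{16}$$
Choose $\gamma>0$ with $2\gamma<(\lambda-1)(\epsilon-2\gamma)/2$.

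For $0<\delta\le\epsilon$, let $E_J$ be the closed set of states $x_J$ whose successors $x_j$, $j\ge J$, all stay within distance $\delta$ of $\mathcal O$. Let $u_j\in\mathcal O$ be a point nearest to $x_j$. Since $\Psi$ fixes $\mathcal O$ pointwise, we can choose $\delta$ so that, for all large $J$, every such sequence satisfies
$$\|x_{j+1}-x_j\|\le\gamma,\qquad\|\Pi(u_{j+1})-\Pi(u_j)\|\le\eta.\tag{17}$$

Suppose that $x_J,x_J'\in E_J$, and put $v_j=x_j'-x_j$. Assume that $0<\|v_J\|\le\epsilon$ and $v_J\in\mathcal K(\Pi(u_J))$. While $\|v_j\|\le\epsilon$, (16) gives
$$\|v_{j+1}-L(u_j)v_j\|\le\eta\|v_j\|.$$
By Lemma 4, $v_j$ stays in the corresponding cone and its projection grows geometrically. Hence there is a first $j$ with $\|v_{j+1}\|>\epsilon$. By (17), $\|v_j\|\ge\epsilon-2\gamma$ and
$$2\gamma\ge\|v_{j+1}-v_j\|\ge\Big(\frac{\lambda-1}{\sqrt2}-\eta\Big)\|v_j\|\ge\frac{\lambda-1}2(\epsilon-2\gamma).$$
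This contradicts the choice of $\gamma$.

Thus, near each of its points, $E_J$ misses an open cone with vertex at that point. By the Lebesgue density theorem, $E_J$ is null.

Each map $U_k\mapsto U_{k+1}$ is $P_{k+1}$ times the gradient of the smooth strongly convex function
$$\tfrac12\operatorname{tr}(U^\top P_k^{-1}U)+\omega(\phi_k)\log\cosh(y_{k+1}\|U^\top\phi_k\|).$$
It is therefore a diffeomorphism, so the initial values leading into $E_J$ also form a null set. Take the union over $J$ and $\bar B$. Fubini's theorem and the independence of $U_0$ from the data prove part 2.

**Step 3: Centered log-concave densities.**

Marginals of log-concave densities are log-concave. We also use the following facts [21, Section 5], in which $c_1,C_2,K_0$ are positive universal constants.

- A centered log-concave density on $\mathbb R$ with variance one is at least $c_1$ on $[-1/9,1/9]$, and its fourth moment is at most $K_0$.
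- A centered log-concave density on $\mathbb R^2$ with covariance $I$ is at most $C_2$.

Thus $K\le K_0$, and it remains to bound $\alpha$ from below. Let $M$ be as in its definition, and put $q=\tilde\phi^\top M\tilde\phi$. If $M\ge0$, then $\mathbb E|q|=\operatorname{tr}M\ge1$. Otherwise, in an eigenbasis,
$$q=\sum_{i\ge2}\lambda_iX_i^2-\lambda_1X_1^2,\qquad\lambda_i\ge0.$$
Put $\tau=\sum_{i\ge2}\lambda_i$, so that $\max(\tau,\lambda_1)\ge1$. If $\tau\notin[\lambda_1/2,2\lambda_1]$, then $\mathbb E|q|\ge|\tau-\lambda_1|\ge1/2$.

In the remaining case, $\lambda_1\ge1/2$. Set
$$u=\frac{c_1}{4C_2},\qquad t=\min\Big\{\frac19,\frac u4\Big\},\qquad\mathcal A=\{|X_1|\le t\}.$$
Then $\Pr(\mathcal A)\ge2c_1t$. For every $i\ge2$,
$$\Pr(\mathcal A,\ |X_i|\le u)\le4C_2tu\le\tfrac12\Pr(\mathcal A).$$
Therefore
$$\mathbb E|q|\ge\mathbb E[q\,\mathbb I_{\mathcal A}]\ge\Pr(\mathcal A)\Big(\frac{\tau u^2}2-\lambda_1t^2\Big)\ge\frac{3c_1tu^2}{16}.$$
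So $\alpha$ has a positive universal lower bound, which gives $r_0$. ∎

### C. Proof of Theorem 3

**Lemma 5.** *Suppose that Assumptions 1–2 hold and that $\mu$ has moments of all orders. Let $\mathcal C$ be compact and contain no $U$ with $UU^\top=B^*$. If some $\bar U\in\mathcal C$ satisfies*
$$F(\bar U)<\min_{\partial\mathcal C}F,\tag{18}$$
*then Algorithm 1 has a trap.*

*Proof.* The moment assumption makes $F$ smooth. By Sard's theorem, there is a noncritical value $c$ strictly between the two sides of (18). Put
$$W=\{U\in\mathcal C:F(U)\le c\},\qquad\mathcal W=\{U\in\mathcal C:F(U)<c\}.$$
The set $W$ is compact, lies in the interior of $\mathcal C$, and is forward invariant under the flow. The set $\mathcal W$ is open and contains $\Psi(W)$.

Fix a typical data sequence, and relabel time so that it begins at $n_0$. With initial gain $(n_0G)^{-1}$, the limits (19) in the proof of Lemma 3 hold uniformly over $n_0\le n$. Hence, for large $n_0$, all $n\ge n_0$ and $n\le k\le2n$,
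$$\Psi_{2n,n}(W)\subset\mathcal W,\qquad\Psi_{k,n}(W)\subset\mathcal C.$$
By induction over the times $2^jn_0$, a trajectory starting in $\mathcal W$ never leaves $\mathcal C$. The threshold for $n_0$ is a.s. finite, which proves the lemma. ∎

Inequality (18) persists under uniformly small changes of $F$ on $\mathcal C$. It therefore suffices to verify it for $p=0$.

**Step 1: The box.**

Let $F^*$ be the value of $F$ where $UU^\top=B^*$. Integrating (6) gives
$$F(U)-F^*=\frac12\,\mathbb E\int_{a^2/\sigma^2}^{s/\sigma^2}\Big(t-\frac{a^2}{\sigma^2}\Big)\psi\Big(t,\frac a\sigma\Big)dt.$$
As $\sigma\to\infty$ and $\varepsilon\to0$, the bounds in (6) show that $\sigma^4(F-F^*)$ converges uniformly on compact sets to
$$f(U)=\tfrac14\mathbb E(\|U^\top\phi\|^2-1)^2,\qquad\phi=(1,v^\top,\zeta^\top)^\top.$$
Here $v\in\mathbb R^r$ and $\zeta\in\mathbb R^{d-1-r}$ have independent symmetric entries with second moment $1$ and fourth moment $9/5$.

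Take $\bar U=c[e_2,\dots,e_{r+1}]$ with $c^2=(r+4/5)^{-1}$. Then
$$\mathbb E[(c^2\|v\|^2-1)\phi\phi^\top]=-\tfrac45c^2\operatorname{diag}(1,0_{r\times r},I),$$
so $\nabla f(\bar U)=0$. Write a perturbation $\Delta$ as $\Delta^\top\phi=u+Av+C\zeta$. Then
$$\begin{aligned}
\nabla^2f(\bar U)[\Delta,\Delta]
&=\mathbb E[(c^2\|v\|^2-1)\|\Delta^\top\phi\|^2]+2c^2\mathbb E(v^\top\Delta^\top\phi)^2\\
&=\tfrac65c^2\big(\|u\|^2+\operatorname{tr}CC^\top\big)+2c^2\mathbb E(v^\top Av)^2.
\end{aligned}$$
This vanishes only if $u=0$, $C=0$ and $A$ is skew-symmetric. These are exactly the directions tangent to the orthogonal orbit of $\bar U$.

By invariance and Taylor's formula, $f$ satisfies (18) on a small closed tubular neighborhood of this orbit. The same then holds for $F$. There are finitely many $r<d$, so $\varepsilon$ and $\sigma$ can be chosen for all of them at once.

**Step 2: The autoregression.**

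Let $X_{k+1}=bX_k+\nu_{k+1}$ be a stationary Gaussian autoregression with variance one. Let $S_k$ be i.i.d. fair signs independent of it. The model is realized by
$$y_k=S_kX_k,\qquad z_k=S_kS_{k+1},\qquad w_{k+1}=S_{k+1}\nu_{k+1}.$$
It satisfies Assumptions 1–2, and all its moments are finite.

As $b\to1$, we have $X_{k+i}-X_k\to0$ in $L^2$ for each fixed $i$. Also $0\le|t|-\log\cosh t\le\log2$. Hence, uniformly on compact sets,
$$\sigma^2F(\beta)\to\tfrac12\mathbb E(|\beta^\top S|-1)^2-\tfrac12,$$
where $S$ is uniform on $\{-1,1\}^d$.

The minimizers of the limit satisfy $(\beta^\top S)^2=1$ for every $S$, so they are exactly the vectors $\pm e_i$. Thus (18) holds on the ball of radius $1/2$ about $e_2$ when $b$ is close to $1$. ∎

### D. Proofs of Theorems 4 and 5

*Proof of Theorem 4.* The empirical law of $(\varsigma\beta_k,\xi_k)$ converges weakly to the law of $(\beta^*,\xi)$, with convergence of fourth moments. Apart from ties, an error occurs when
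$$(\varsigma\beta_k^\top\phi_k)(z_ky_{k+1})<0.$$
Ties have probability zero under the limiting law. The error frequency therefore tends to $\Pr(y\beta^{*\top}\phi<0)$, which is the first stated limit. The squared residual equals $(|y_{k+1}|-|\beta_k^\top\phi_k|)^2$. Since $\beta_k$ is bounded, this is a continuous function of quadratic growth, and the second limit follows. ∎

*Proof of Theorem 5.* Apply the proof of Lemma 1 to $(\phi_k,z_k,w_{k+1})$, conditioning on $(\mathcal F_{k-1},w_k,\phi_k)$. The limiting law has independent components and a fair label. Hence
$$\frac1n\sum_{k<n}\omega(\phi_k)\phi_k(z_k\beta^{*\top}\phi_k+w_{k+1})\to0,$$
and the LS formula gives $\theta_k\to\theta^*$.

The residual passed to Algorithm 1 differs from an output of (1) by $(\theta^*-\theta_k)^\top\phi_k$. The average fourth power of this difference tends to zero, so the residual data are typical. They do not involve $U_0$ unless the original data do. The proofs of Theorems 1 and 2 apply to every typical sequence, and so they give (3). ∎

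## VI. Conclusion

Additional columns can replace rotation invariance in the online EM algorithm. With generic weights, exactly $d$ columns are needed to cover all regressor densities with finite fourth moments, while a universal number covers all centered log-concave densities.

Three questions remain open. Our value of $r_0$ is large, and we do not know whether two columns suffice. For unweighted data with a continuum of stationary matrices, Theorem 1 excludes false limits but does not prove that a limit exists. Finally, no convergence rate is established here, and the surplus columns may decay slowly because $T(B^*)=0$.

## Appendix

*Proof of Lemma 1.* The variable $w'_{k+1}=z_kw_{k+1}$ is standard Gaussian and independent of $\mathcal F_k$. For bounded continuous $g$, the variables
$$g(\phi_k,w'_{k+1})-\mathbb E[g(\phi_k,w'_{k+1})\mid\mathcal F_k]$$
are bounded martingale differences, so their averages tend to zero a.s. Use Assumption 2 and a countable convergence-determining family of functions. It follows that the empirical law of $(\phi_k,w'_{k+1})$ converges weakly to $\mu\otimes\mathcal N(0,1)$ a.s.

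The averages of $\|\phi_k\|^4+w_{k+1}^4$ also converge to the corresponding expectation. This gives the uniform integrability needed for (5). ∎

*Proof of Lemma 2.* Even functions of $y$ may be integrated against the symmetrized density
$$g_a(y)=(2\pi)^{-1/2}e^{-(y^2+a^2)/2}\cosh(ay).$$
In particular, $\mathbb E[y\tanh(ay)]=a$. Thus $h(s)=\mathbb EH(\sqrt s,y)$ satisfies $h(a^2)=1$ and $h(0)=1+a^2$.

First let $a\ne0$. The partial fraction expansion of $\tanh$ gives
$$H(\sqrt s,y)=\sum_{n\ge1}\frac2{s+\lambda_n},\qquad\lambda_n=\frac{\pi^2(n-1/2)^2}{y^2}.$$
Hence the identity in (6) holds with
$$\psi(s)=\mathbb E\sum_{n\ge1}\frac2{(s+\lambda_n)(a^2+\lambda_n)}.$$
This function is positive and decreasing, and $h(0)=1+a^2$ gives $\psi(0)=1$. By the Cauchy–Schwarz inequality, $2(\psi')^2\le\psi\psi''$, so $1/\psi$ is concave.

Differentiation gives
$$\psi(a^2)=-h'(a^2)=\frac{1-\mathbb E[y^2\operatorname{sech}^2(ay)]}{2a^2}.$$
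The numerator is the Fisher information of the family $g_a$. The statistic $y^2$ has mean $1+a^2$ and variance $2+4a^2$. By the Cramér–Rao inequality, the numerator is at least $2a^2/(1+2a^2)$. Thus $1/\psi(a^2)\le1+2a^2$.

For $s\le a^2$, monotonicity gives $1/\psi(s)\le1+2a^2$. For $s\ge a^2$, concavity and $\psi(0)=1$ give $1/\psi(s)\le1+2s$. This proves (6) for $a\neq0$. The case $a=0$ follows by continuity, with $\psi(0,0)=1$.

For (7), let $w\sim\mathcal N(0,1)$. Since $\cosh\ge1$ and $\operatorname{sech}^2t\ge1-t^2$,
$$\mathbb E[y^2\operatorname{sech}^2(y\sqrt s)]\ge e^{-a^2/2}\mathbb E[w^2\operatorname{sech}^2(w\sqrt s)]\ge e^{-a^2/2}\max(0,1-3s).$$
The last expression is at least $\max(0,1-a^2/2-3s)$. ∎

*Proof of Lemma 3.* We use only two consequences of (5):
$$kP_{k+1}\to G^{-1},\qquad\frac1n\sum_{n\le k<tn}g(\xi_k)\to(t-1)\mathbb Eg(\xi)\ \text{ uniformly in }t\in[1,2].\tag{19}$$
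By (10), the triple $X_k=(\Psi_{k,n},D\Psi_{k,n},A_{k,n})(U)$ satisfies
$$X_{k+1}=X_k+P_{k+1}R(X_k,\xi_k),$$
where $P_{k+1}$ acts by left multiplication. The function $R$ is continuous, because $\omega$ only multiplies terms that vanish at $\phi=0$. On bounded sets of $X$, it is $O(1+\|\xi\|^4)$.

The averaged equation $\dot X=G^{-1}\mathbb ER(X,\xi)$ consists of (11) and the variational equation for $\Psi_t$. Its solutions are global and unique, since the equation for $U$ is Lipschitz and the other two are linear.

It suffices to consider a sequence $n\to\infty$ along which the initial values converge. Choose $N$ larger than the maximal norm of the corresponding averaged solution on $[0,\log2]$. Stop $X_k$ when its norm first exceeds $N$.

By (19), the increment of the stopped path between times $sn$ and $tn$ is at most $C(t-s)+o(1)$, uniformly. Hence every subsequence of the paths $t\mapsto X_{\lfloor tn\rfloor}$ has a further subsequence converging uniformly to a continuous path.

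Apply (19) to $R(X,\cdot)$ for fixed $X$, and also to
$$g_\delta(\xi)=\sup\{\|R(X,\xi)-R(X',\xi)\|:\ \|X\|,\|X'\|\le N,\ \|X-X'\|\le\delta\}.$$
By dominated convergence, $\mathbb Eg_\delta\to0$ as $\delta\to0$. Freezing $X$ on the intervals of a fine partition therefore shows that the limit path solves the averaged equation in the time $\log t$, as long as its norm is below $N$. By uniqueness, it is the averaged solution and never reaches norm $N$. This proves the lemma. ∎

*Proof of Lemma 4.* Put $N=\|\Pi v\|$, so that $\|v\|\le\sqrt2N$. Then
$$\|\Pi Lv\|\ge\lambda N,\qquad\|(I-\Pi)Lv\|\le N.$$
Replacing $(\Pi,Lv)$ by $(\Pi',v')$ changes each of these two vectors by at most $\sqrt2\eta(1+\Lambda)N\le(\lambda-1)N/2$. Therefore
$$\|\Pi'v'\|\ge\tfrac{1+\lambda}2N\ge\|(I-\Pi')v'\|.\qquad∎$$
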